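# On the Effect of Optimistic Values on Exploration Dynamics: Greedy Q-learning Follows the Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Action penalties and optimistic initial values are among the oldest ways of making a greedy agent explore, yet little is known about where such an agent goes. We answer this question for tabular Q-learning in every communicating Markov decision process. The value table drifts along the top eigenvector of the transition operator, and in the limiting dynamics its remaining component ascends a logarithmic barrier. As a result, the agent's visit frequencies converge almost surely to a point on the central path of the environment's linear program. With a uniform penalty, this point has the best coverage that any agent can attain. We also prove that the same rule covers a stochastic environment with $N$ state-action pairs and diameter $D$ in $\tilde O(ND^2)$ steps.

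## 1 Introduction

A greedy Q-learning agent explores if each action it takes turns out worse than expected. This can be arranged by penalising every step (Koenig and Simmons, 1996), by starting from optimistic values (Even-Dar and Mansour, 2001), or by shifting rewards downwards (Machado et al., 2015; Sun et al., 2022). These devices need no model, counts or random actions, and they specify no exploration objective. What distribution of experience do they produce? Is it a good one? How long does it take to cover a stochastic environment?

Koenig and Simmons proved a polynomial bound for action penalties in deterministic environments. To our knowledge, no such bound was available for this rule in general stochastic environments, and its limiting visit frequencies had not been characterised even in deterministic ones.

Our starting point is the learning dynamics perspective of Lyle et al. (2021). They show that temporal difference errors align with the top eigenvector of the transition operator, and that what remains carries information about the environment even without rewards. Their policy is fixed. We ask what this alignment requires when the value table chooses the actions. It forces each pair to be visited at a rate inversely proportional to its Bellman error, which is the centrality condition of an interior-point method.

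We prove that Q-learning reaches this equilibrium, and that discounted Q-learning with optimistic values passes through a continuum of such equilibria. We then give a finite-time coverage guarantee with the optimal leading constant.

## 2 Background

### 2.1 Environments and occupancies

Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions, with $N=|\mathcal X||\mathcal A|$ pairs $e=(x,a)$. We work with costs, that is, negated rewards. Taking the pair $E_t=(X_t,A_t)$ produces a bounded cost $C_t$ and a next state $X_{t+1}$, whose joint law given the past depends only on $E_t$. Write $c(e)$ for the mean cost, $Pf(e)=\sum_yP(y|e)f(y)$, and $\mathrm{sp}(f)=\max f-\min f$.

Throughout, the environment is *communicating*: for some $D\ge1$, every state can be reached from every other in expected time at most $D$ under a suitable policy.

The *occupancy polytope* $\mathcal M$ consists of the probability vectors $\mu$ on pairs satisfying
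$$\sum_{x,a}\mu(x,a)\big(Pf(x,a)-f(x)\big)=0\qquad\text{for all }f\in\mathbb R^{\mathcal X}.$$
The optimal average cost is $g=\min_{\mu\in\mathcal M}\langle\mu,c\rangle$. The *slack* of $v\in\mathbb R^{\mathcal X}$ is
$$s_v(x,a)=c(x,a)+Pv(x,a)-v(x),$$
so that
$$\langle\mu,s_v\rangle=\langle\mu,c\rangle\qquad(\mu\in\mathcal M).\tag{1}$$
By linear programming duality, some $h$ satisfies $s_h\ge g$ at every pair.

### 2.2 Greedy Q-learning

Let $V_t(x)=\min_aQ_t(x,a)$. The agent chooses $A_t\in\arg\min_aQ_t(X_t,a)$, breaking ties by any non-anticipating rule, and updates one entry:
$$Q_{t+1}(E_t)=(1-\alpha_t)Q_t(E_t)+\alpha_t\big(C_t+\gamma V_t(X_{t+1})\big).\tag{2}$$
Step sizes depend only on time, and there are no resets. The *action-penalty* rule is the case $\gamma=1$, $C_t\equiv1$. Let $n_T(e)$ count the visits to $e$ before time $T$.

### 2.3 Coverage

For any agent, the limit points of $n_T/T$ lie in $\mathcal M$ almost surely, by the martingale strong law. A standard measure of how well $d\in\mathcal M$ covers all policies is
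$$\mathrm{Cov}(d)=\max_{\mu\in\mathcal M}\sum_e\frac{\mu(e)}{d(e)},$$
taken to be infinite if $d$ has a zero entry. Choosing $\mu=d$ shows that $\mathrm{Cov}(d)\ge N$.

We also use the *reachability* $\bar\mu(e)=\max_{\mu\in\mathcal M}\mu(e)$. Taking $a$ at $x$ and then returning to $x$ as quickly as possible shows that $\bar\mu(x,a)\ge1/(D+1)$.

## 3 Learning dynamics

We first study a continuous-time model, and connect it to Equation (2) in Section 4. All proofs are in the appendices.

### 3.1 Warm-up: Drift along the top eigenvector

For a fixed policy, Lyle et al. (2021) analyse the flow in which the value error evolves by $\exp(-t(I-\gamma P^\pi))$. Its slowest mode is the constant vector, which decays at rate $1-\gamma$. At $\gamma=1$, a positive average cost turns this mode into a steady drift.

Suppose that a greedy agent's table drifts in this way, with all entries moving at a common speed $\tau$ and all actions at $x$ tied at $v(x)$. A pair visited with frequency $d(e)$ moves at speed $d(e)s_v(e)$. We therefore need $d(e)s_v(e)=\tau$ for every $e$. This condition determines the frequencies.

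**Proposition 3.1.** Suppose $g>0$. On $\{v:s_v>0\}$, the barrier
$$B(v)=\sum_e\log s_v(e)$$
has a maximiser $v^*$, unique up to constants. It is the only point of this set, up to constants, at which $1/s_v$ is proportional to an element of $\mathcal M$. Write that element as $d^*=\tau/s_{v^*}$. Then:

1. $\sum_e\mu(e)/d^*(e)=\langle\mu,c\rangle/\tau$ for all $\mu\in\mathcal M$. In particular, $\langle d^*,c\rangle=N\tau$ and $g/N\le\tau\le g$.
2. $d^*$ uniquely minimises $\langle\mu,c\rangle-\tau\sum_e\log\mu(e)$ over $\mathcal M$.
3. $d^*$ uniquely minimises $N\log\langle\mu,c\rangle-\sum_e\log\mu(e)$ over $\mathcal M$.

Part 2 says that $d^*$ lies on the *central path* of the program $\min_{\mathcal M}\langle\mu,c\rangle$. The function in part 3 is the potential of Karmarkar (1984).

### 3.2 Barrier dynamics

Away from equilibrium, different states move at different speeds, and the frequencies respond to the changing table.

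**Definition 3.2.** A *tied trajectory* is a locally Lipschitz path $(v_\sigma)_{\sigma\in\mathbb R}$ with $s_{v_\sigma}\ge0$, together with a measurable path $d_\sigma\in\mathcal M$, such that for almost every $\sigma$,
$$\partial_\sigma v_\sigma(x)=d_\sigma(x,a)\,s_{v_\sigma}(x,a)\qquad\text{for all }(x,a).\tag{3}$$

**Proposition 3.3.** Suppose $g>0$. Along a tied trajectory, the slacks are bounded away from zero. For almost every $\sigma$, the velocity $u=\partial_\sigma v_\sigma$ is positive and
$$\partial_\sigma B(v_\sigma)=\sum_{x,a,y}d_\sigma(x,a)P(y|x,a)\,\psi\!\left(\frac{u(y)}{u(x)}\right)\ge0,\tag{4}$$
where $\psi(z)=z-1-\log z$. Consequently, every tied trajectory has $d_\sigma=d^*$ almost everywhere and $v_\sigma=v^*+\tau\sigma+\text{const}$.

Tied trajectories have an infinite past, so this statement describes the possible long-run behaviour.

> **Key insight.** Greedy selection makes all actions at a state move at the same speed. Together with conservation of flow, this makes the logarithmic barrier a Lyapunov function, although the algorithm never computes a logarithm.

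## 4 Exploration dynamics

We now return to the sample-based algorithm. Table 1 summarises the results.

| Setting | Step size | Visit frequencies |
|---|---|---|
| $\gamma=1$, $g>0$ | decreasing | converge to $d^*$ |
| $\gamma\to1$, optimistic start | constant, tending to $0$ | follow the central path |
| $\gamma=1$, unit penalty | $\tilde\Theta(\varepsilon^2/D)$ | at least $(1-\varepsilon)\bar\mu/N$ after $\tilde O(ND^2/\varepsilon^3)$ steps |

*Table 1: Exploration under greedy Q-learning.*

### 4.1 Action penalties

**Theorem 4.1.** Let $\gamma=1$, $g>0$, and $\alpha_t=(t+1)^{-\omega}$ with $\omega\in(1/2,1)$. From every initial table, almost surely,
$$\frac{n_T}{T}\to d^*,\qquad Q_t(x,a)-m_t\to v^*(x)\quad\text{for all }(x,a),$$
for some scalar sequence $m_t\to\infty$.

No mixing assumption is made on individual policies, and the agent need not know $D$. The condition $g>0$ cannot be dropped: with one state and two actions of cost $-1$, the first action chosen is kept forever.

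**Corollary 4.2.** With these step sizes, the frequencies of the action-penalty rule converge almost surely to the analytic centre $d^*=\arg\max_{\mu\in\mathcal M}\sum_e\log\mu(e)$. Moreover $\mathrm{Cov}(d^*)=N$, so the limit has optimal coverage in every communicating environment.

The theorem also describes reward shifting. Suppose the rewards have optimal average $\rho^*$, and a constant $b>\rho^*$ is subtracted from them. Then $g=b-\rho^*$. The limiting frequencies maximise average reward plus $\tau\sum_e\log\mu(e)$, and lose $N\tau-g\le(N-1)(b-\rho^*)$ reward per step.

> **Key insight.** An agent that receives the same penalty at every step learns enough about the transitions to explore them optimally.

### 4.2 Optimistic initial values

Now let $\gamma<1$, $c>0$ and $Q_0=0$, which is an optimistic start. Any constant start $q$ with $(1-\gamma)q<\min c$ takes this form after subtracting $q$ from the table and $(1-\gamma)q$ from the costs.

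The component of the table along the top eigenvector now acts as a slowly changing shift of the costs. For $\ell<g$, let $d^*_\ell$ and $\tau_\ell$ be given by Proposition 3.1 for the cost $c-\ell$. Let $\ell(\theta)$ solve
$$\ell'(\theta)=\tau_{\ell(\theta)},\qquad\ell(0)=0.\tag{5}$$

**Theorem 4.3.** Let $c>0$, $Q_0=0$, $\alpha_t\equiv\alpha$ and $t(\theta)=\lfloor\theta/((1-\gamma)\alpha)\rfloor$. As $\alpha\to0$ and then $\gamma\to1$,
$$(1-\gamma)Q_{t(\theta)}(e)\to\ell(\theta),\qquad(1-\gamma)\alpha\,n_{t(\theta)}\to\int_0^\theta d^*_{\ell(\theta')}\,d\theta'.$$
Precisely, on any bounded interval of $\theta$ and for any $\varepsilon>0$,
$$\lim_{\gamma\to1}\limsup_{\alpha\to0}\Pr(\text{uniform error}>\varepsilon)=0.$$

Proposition 3.1 gives $ge^{-\theta}\le g-\ell(\theta)\le ge^{-\theta/N}$. The barrier weight therefore decreases to zero, and the agent approaches the optimal average cost along the central path.

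> **Key insight.** With small steps and a long horizon, optimistic initialisation is a path-following interior-point method. The slowest mode of the value error sets the barrier weight.

### 4.3 Coverage in finite time

The preceding theorems are asymptotic. One consequence of Corollary 4.2, the bound $d^*\ge\bar\mu/N$, already holds approximately after polynomially many steps.

**Theorem 4.4.** Run the action-penalty rule from $Q_0=0$ with constant step size $\alpha\in(0,1]$. Let $\varepsilon,\delta\in(0,1)$, and suppose
$$\alpha\le\frac{\varepsilon^2}{128\,D\log(NT/\delta)},\qquad T\ge\frac{12ND}{\alpha\varepsilon}.$$
With probability at least $1-\delta$,
$$n_T(e)\ge(1-\varepsilon)\,\frac{\bar\mu(e)}{N}\,T\qquad\text{for every pair }e.$$

No algorithm can improve the factor $1/N$ in general, since a single state with $N$ actions has $\bar\mu\equiv1$.

**Corollary 4.5.** For $n\ge1$ and a suitable constant step size, the action-penalty rule collects $n$ samples of every pair within
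$$O\big(nND+ND^2\log(2nND/\delta)\big)$$
steps, with probability at least $1-\delta$.

## 5 Related work

The closest earlier analysis is that of Koenig and Simmons (1996), who obtain an $O(ND)$ bound on the time to reach a goal in deterministic environments. We borrow their use of the sum of the table as a measure of progress. Even-Dar and Mansour (2001) prove that sufficiently optimistic discounted Q-learning converges to a near-optimal policy. Choshen et al. (2018) and Sun et al. (2022) use zero-reward values and reward shifts for exploration in practice. Singh et al. (2026) analyse online Q-learning with Boltzmann and smoothed $\varepsilon$-greedy actions. None of these works identifies the frequencies produced by greedy exploration.

Other methods pursue coverage explicitly. Hazan et al. (2019) optimise entropy using a planning oracle, Li et al. (2024) maximise a sum of logarithms of estimated occupancies, and Amortila et al. (2024) study a criterion closely related to $\mathrm{Cov}$. The link between the last two objectives is the equivalence theorem of Kiefer and Wolfowitz (1960). Zhang et al. (2020) obtain model-free coverage guarantees in episodic environments using count-based bonuses.

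In our reset-free setting, the model-based method of Tarbouriech et al. (2021) collects $n$ samples of each pair in $\tilde O(nND+|\mathcal X|ND^{3/2})$ steps. Corollary 4.5 requires a bound on $D$, but stores only $N$ numbers and has a smaller additive term when $D\ll|\mathcal X|^2$.

Proposition 3.1 is standard interior-point theory. We also use the equivalence of shaping and initialisation (Wiewiora, 2003) and the compactness method of stochastic approximation (Benaïm et al., 2005). The inequality in (4) is of the kind used to prove entropy dissipation for Markov chains. Our contribution is to show that greedy Q-learning has this structure, and to derive the results of Section 4.

## 6 Conclusion

We have characterised the exploration produced by action penalties and optimistic values. Alignment with the top eigenvector, combined with greedy action selection, places the agent on the central path, and a uniform penalty gives optimal coverage.

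Questions that remain include (i) a polynomial rate for Theorem 4.1, since Theorem 4.4 gives only lower bounds on the frequencies, (ii) the limiting behaviour at a fixed discount factor, and (iii) the extension to learnt representations.

---

# Appendices

## A Additional results

This appendix collects three lemmas used in the proofs. Write $w_t(e)=\alpha_t\mathbf 1\{E_t=e\}$.

**Lemma A.1.** If $\kappa\ge0$ and $Pf(x,a)-f(x)\ge-\kappa$ for all pairs, then $\mathrm{sp}(f)\le\kappa D$.

*Proof.* Start at a maximiser of $f$ and travel to a minimiser in expected time at most $D$. Apply optional stopping to the submartingale $f(X_t)+\kappa t$. ∎

**Lemma A.2.** Suppose $z_{t_0}\le0$ and $z_{i+1}\le(1-w_i)z_i+w_i\xi_i$ for $t_0\le i<t$, with $w_i\in[0,1]$. If $j\le t$ is the last index with $z_j\le0$, then $z_t\le\sum_{i=j}^{t-1}w_i\xi_i$.

*Proof.* This is immediate if $j=t$. Otherwise $z_{j+1}\le w_j\xi_j$, and $z_{i+1}\le z_i+w_i\xi_i$ for $j<i<t$. ∎

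Sampling noise makes $V_t$ non-monotone, so we work with its running maximum. For a fixed $t_0$, define the *record values*
$$U_t(x)=\max\Big\{\max_eQ_{t_0}(e),\ \max_{t_0\le i\le t}V_i(x)\Big\}.$$
For $\lambda>0$, define a monotone operator $\mathcal T$ and a noise sequence $\xi$ by
$$\mathcal TU(e)=\lambda^{-1}\log\mathbb E\big[\exp(\lambda(C+U(X')))\mid e\big],\qquad\xi_t=C_t+U_t(X_{t+1})-\mathcal TU_t(E_t).$$
When $\gamma=1$, the inequality $V_t\le U_t$ gives
$$Q_{t+1}(e)\le(1-w_t(e))Q_t(e)+w_t(e)\big(\mathcal TU_t(e)+\xi_t\big).\tag{6}$$

**Lemma A.3.** Let $\gamma=1$, $|C_t|\le1$ and $c\ge0$, and let $\alpha_t\in(0,1]$ be deterministic and non-increasing. Fix $0<\lambda\le1/(4D)$, $\nu\in(0,1]$ and $T\le\infty$. Let $\mathcal E$ be the event that
$$\sum_{i=j}^{t-1}w_i(e)\xi_i\le\nu\qquad\text{for all }e\text{ and all finite }t_0\le j\le t\le T.$$
Then $\Pr(\mathcal E^c)\le N\sum_{j=t_0}^{T-1}\exp(-\lambda\nu/\alpha_j)$. On $\mathcal E$, for all such $t$ and all $e=(x,a)$,
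$$\mathrm{sp}(U_t)\le4D,\qquad\mathcal TU_t(e)+\nu-U_t(x)\le\frac{\Gamma}{\bar\mu(e)},\qquad\text{where }\Gamma=\frac{1+\nu}{(1-2\lambda D)^2}.$$

*Proof.* Given the history up to $E_i$, the variable $\exp(\lambda\xi_i)$ has mean one. For $i\ge j$ we have $w_i(e)/\alpha_j\in[0,1]$. Jensen's inequality therefore shows that
$$\exp\Big(\frac{\lambda}{\alpha_j}\sum_{i=j}^{t-1}w_i(e)\xi_i\Big)$$
is a supermartingale in $t$. Ville's inequality and a union bound over $(e,j)$ give the probability estimate.

Work on $\mathcal E$. Fix $t$ and set $z_i=Q_i(e)-\mathcal TU_t(e)$. Since $U_{t_0}$ is constant and $c\ge0$, Jensen's inequality gives $z_{t_0}\le0$. By (6), monotonicity of $U$ and Lemma A.2, we get $Q_t(e)\le\mathcal TU_t(e)+\nu$.

The value $U_t(x)$ is either the initial constant or some $V_i(x)\le Q_i(x,a)$ with $i\le t$. In both cases,
$$U_t(x)\le\mathcal TU_t(x,a)+\nu\qquad\text{for all }a.$$

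Put $f=\exp(\lambda U_t)$ and $\kappa=\lambda(1+\nu)\le2\lambda$. Since $C\le1$, the last display implies
$$H(x,a):=\exp(\kappa)Pf(x,a)-f(x)\ge0.$$
Thus $Pf-f\ge-\kappa\max f$, and Lemma A.1 gives $\min f\ge(1-2\lambda D)\max f$. As $2\lambda D\le1/2$, taking logarithms yields $\mathrm{sp}(U_t)\le4D$.

For $\mu\in\mathcal M$ we have $\langle\mu,H\rangle\le(\exp(\kappa)-1)\max f$. Since $H\ge0$, the same bound holds for $\bar\mu(e)H(e)$. Hence
$$\lambda\big(\mathcal TU_t(e)+\nu-U_t(x)\big)\le\log\Big(1+\frac{H(e)}{f(x)}\Big)\le\frac{\exp(\kappa)-1}{(1-2\lambda D)\bar\mu(e)}.$$
Finally, $\exp(\kappa)-1\le\kappa/(1-\kappa)\le\kappa/(1-2\lambda D)$. ∎

## B Proofs

### Proof of Proposition 3.1

The set $\{s_v>0\}$ contains the dual solution $h$. By Lemma A.1, $s_v\ge0$ implies $\mathrm{sp}(v)\le D\max c$, so $\{s_v\ge0\}$ is compact modulo constants. The same lemma with $\kappa=0$ shows that $s_v$ determines $v$ up to constants.

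Therefore $B$ has negative definite Hessian modulo constants, and tends to $-\infty$ at the boundary. It has a unique critical point, which is its maximiser. The critical point equation reads
$$\sum_{x,a}\frac{Pf(x,a)-f(x)}{s_v(x,a)}=0\qquad\text{for all }f,$$
which says that $1/s_v$ is proportional to an element of $\mathcal M$.

The identity in part 1 is (1). Taking $\mu=d^*$ gives $N\tau=\langle d^*,c\rangle\ge g$. Taking $\mu$ optimal and using $d^*\le1$ gives $\tau\le g$.

By (1), the objective in part 2 equals $\sum_e\big(\mu(e)s_{v^*}(e)-\tau\log\mu(e)\big)$. Each summand is uniquely minimised at $d^*(e)$.

For part 3, the inequality of arithmetic and geometric means gives
$$\langle\mu,c\rangle/N\ge\prod_e\big(\mu(e)s_{v^*}(e)\big)^{1/N},$$
with equality exactly when $\mu=d^*$. ∎

### Proof of Proposition 3.3

*The slacks stay positive.* By Lemma A.1, $\mathrm{sp}(v_\sigma)\le K:=D\max c$, so the slacks are bounded above. Summing (3) over pairs and using (1), the average coordinate of $v_\sigma$ increases at rate at least $g/N$. On any interval of length $W=N(2K+1)/g$, every coordinate therefore increases by at least one.

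Since $\partial_\sigma v_\sigma(x)\le s_{v_\sigma}(x,a)$, each slack is at least $1/W$ somewhere in each such interval. Also $u\ge0$, so
$$\partial_\sigma s_{v_\sigma}(x,a)=Pu(x,a)-u(x)\ge-s_{v_\sigma}(x,a).$$
Applying both facts on $[\sigma-W,\sigma]$ gives $s_{v_\sigma}\ge s_{\min}:=\exp(-W)/W$ for all $\sigma$.

*The barrier increases.* Let $\mathcal K$ be the set of $(v,d)$, with $v$ taken modulo constants, such that $s_v\ge s_{\min}$, $d\in\mathcal M$, and $u(x):=d(x,a)s_v(x,a)$ does not depend on $a$. This set is compact.

At any point of $\mathcal K$, some $u(x)$ is positive. Every action at such a state has positive frequency, so by conservation of flow every possible successor also has $u>0$. The environment is communicating, so $u>0$ everywhere. Define the continuous function
$$F(v,d)=\sum_{x,a}\frac{Pu(x,a)-u(x)}{s_v(x,a)}=\sum_{x,a,y}d(x,a)P(y|x,a)\Big(\frac{u(y)}{u(x)}-1\Big).$$
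Along the trajectory, $\partial_\sigma B=F$. Taking $f=\log u$ in the definition of $\mathcal M$ gives
$$\sum_{x,a,y}d(x,a)P(y|x,a)\log\frac{u(y)}{u(x)}=0.$$
Subtracting this from $F$ proves (4).

If $F=0$, then $u$ is unchanged across every possible transition, and so is constant. Proposition 3.1 then gives $(v,d)=(v^*,d^*)$.

*The trajectory is at equilibrium.* The function $B(v_\sigma)$ is bounded and non-decreasing, so $F\to0$ along some sequence $\sigma_j\to-\infty$. By compactness, $v_{\sigma_j}\to v^*$ modulo constants. Monotonicity gives $B(v_\sigma)\ge B(v^*)$ for every $\sigma$. Thus $v_\sigma=v^*$ modulo constants, $F=0$ almost everywhere, $d_\sigma=d^*$ and $u=\tau$. ∎

### Proof of Theorem 4.1

Choose $h$ with $s_h\ge g$. Replace $C_t$ by $C_t+h(X_{t+1})-h(X_t)$, and $Q_t(x,a)$ by $Q_t(x,a)-h(x)$. This preserves Equation (2), the actions and $d^*$, and replaces $v^*$ by $v^*-h$. After rescaling costs and values, we may assume $|C_t|\le1$ and $c\ge g>0$.

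**Step 1: The record values have bounded span.** Apply Lemma A.3 with $\lambda=1/(4D)$, $\nu=1$ and $T=\infty$. Its failure probability tends to zero as $t_0\to\infty$. It therefore suffices to fix $t_0$ and prove the theorem almost surely on $\mathcal E$, where $\mathrm{sp}(U_t)\le K:=4D$.

Define
$$\zeta_t=\big(C_t+U_t(X_{t+1})-c(E_t)-PU_t(E_t)\big)\mathbf 1\{\mathrm{sp}(U_t)\le K\}.$$
The sequences $\zeta_t$, $C_t-c(E_t)$ and $\mathbf 1\{X_{t+1}=y\}-P(y|E_t)$ are bounded martingale differences. Since $\sum_t\alpha_t^2<\infty$, their sums weighted by $w_t(e)$ converge almost surely. Their weighted sums over intervals beginning after time $t$ are thus uniformly $o(1)$. The rest of the argument is pathwise.

Divide time into windows $[t_k,t_{k+1})$ whose total step size lies in $[W,W+1]$, where $W=(2NK+1)/g$. Since $\omega<1$, we have $t_{k+1}/t_k\to1$.

**Step 2: The table rises.** Put $Y_t=V_t(X_t)$, which equals $Q_t(E_t)$ by greediness. The values $V_t(X_{t+1})$ and $Y_{t+1}$ can differ only when $X_{t+1}=X_t$, in which case the updated entry moves by $\alpha_tC_t$. Hence
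$$\sum_e(Q_{t+1}-Q_t)(e)=\alpha_t(C_t+Y_{t+1}-Y_t)+\eta_t,\qquad|\eta_t|\le\alpha_t^2.\tag{7}$$
We have $\|Q_t\|_\infty\le\|Q_0\|_\infty+\sum_{i<t}\alpha_i=O(t^{1-\omega})$. Summation by parts bounds the contribution of $Y$ to window $k$ by $O(t_k^{1-2\omega})=o(1)$. The sum of the table therefore rises by at least $gW-o(1)$ in each window.

Immediately after an update of $(x,a)$ at time $t$,
$$Q_{t+1}(x,a)\le U_t(x)+\alpha_t(K+1).$$
So $Q_t(x,a)\le U_t(x)+K+1$ for all $t\ge t_0$, and consequently $U_t(x)\to\infty$ for every $x$. Applying the display at the most recent update then gives
$$\limsup_t\big(Q_t(x,a)-U_t(x)\big)\le0.\tag{8}$$

**Step 3: The record values become feasible.** Apply Lemma A.2 to $z_i=Q_i(e)-c(e)-PU_t(e)$, with noise $\zeta_i$. Since $U_t\to\infty$, the last index with $z_i\le0$ tends to infinity with $t$. Hence $Q_t(e)\le c(e)+PU_t(e)+o(1)$.

For large $t$, we have $U_t(x)=V_i(x)\le Q_i(x,a)$ for some $i\le t$, and this $i$ also tends to infinity. Monotonicity of $U$ yields
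$$s_{U_t}\ge-o(1).\tag{9}$$

**Step 4: All actions become tied.** Define the lags $L_t(x,a)=U_t(x)-Q_t(x,a)$, and let
$$\Delta_t=\max_eL_t(e)=\max_x(U_t-V_t)(x)\ge0.$$
Say that $x$ *sets a record* at step $t$ if $U_{t+1}(x)>U_t(x)$. In that case $L_{t+1}(x,a)\le0$ for every $a$. Otherwise, $V_t\ge U_t-\Delta_t$ and (9) give, for $e=(x,a)$,
$$L_{t+1}(e)\le(1-w_t(e))L_t(e)+w_t(e)\big(\Delta_t-\zeta_t+o(1)\big).$$

Let $\Delta^*$ be the maximum of $\Delta_t$ on $[t_k,t_{k+1}]$. Unroll this recursion back to $t_k$, or to just after the latest record of $x$ in the window if there is one. This gives
$$L_t(e)\le\beta L'+(1-\beta)\Delta^*+o(1).$$
Here $L'\le\Delta_{t_k}$, and $L'\le0$ if there was a record. The factor $\beta$ is a product of terms $1-w_i(e)$, so $\beta\ge b:=\exp(-2(W+1))$ for large $k$. The noise contributes $o(1)$ by summation by parts, because the coefficients of $w_i(e)\zeta_i$ are monotone in $i$ and lie in $[0,1]$.

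Maximising over $t$ and $e$ gives $\Delta^*\le b\Delta_{t_k}+(1-b)\Delta^*+o(1)$, so $\Delta^*\le\Delta_{t_k}+o(1)$. Now put
$$\Lambda_k=\Delta_{t_k}+\frac bN\sum_eL_{t_k}(e).$$
By (8), $\Delta_{t_k}-o(1)\le\Lambda_k\le(1+b)\Delta_{t_k}$. There are two cases.

- If every state sets a record in window $k$, then $\Delta_{t_{k+1}}\le(1-b)\Delta_{t_k}+o(1)$. Thus $\Lambda_{k+1}\le(1-b^2)\Lambda_k+o(1)$.
- If some state sets no record, then each coordinate of $U$ rises by at most $2K$. By Step 2, the sum of the lags changes by at most $2NK-gW+o(1)=-1+o(1)$. Thus $\Lambda_{k+1}\le\Lambda_k-b/N+o(1)$.

In either case,
$$\Lambda_{k+1}\le\max\{(1-b^2)\Lambda_k,\ \Lambda_k-b/N\}+o(1),$$
which forces $\limsup_k\Lambda_k\le0$. Therefore $\Delta_t\to0$. With (8), this proves $Q_t(x,a)-U_t(x)\to0$.

**Step 5: Passing to the limit.** The table now has bounded span, so its increments are $O(\alpha_t)$. Interpolate $Q_t$ and $G_t(e)=\sum_{i<t}w_i(e)$ linearly on the clock $\sum_{i<t}\alpha_i$.

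Fix a state $x_0$ and any sequence of times $t'_j\to\infty$. Shift the clock so that $t'_j$ corresponds to zero, subtract $U_{t'_j}(x_0)$ from $Q$, and subtract $G_{t'_j}$ from $G$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $\mathbb R$. By Step 4, the limiting table has the form $v_\sigma(x)$. By (9), $s_{v_\sigma}\ge0$.

The derivative $d_\sigma$ of the limiting $G$ is a probability vector almost everywhere. Over a bounded clock interval, summation by parts gives
$$\sum_t\alpha_t\big(\mathbf 1\{X_{t+1}=y\}-\mathbf 1\{X_t=y\}\big)\to0.$$
By Step 1 we may replace the first indicator by $P(y|E_t)$. Hence $d_\sigma\in\mathcal M$ almost everywhere. Finally,
$$Q_{t+1}(e)-Q_t(e)=w_t(e)\big(s_{U_t}(e)+\zeta_t+o(1)\big),$$
which gives (3) in the limit.

Every such limit is a tied trajectory, and is identified by Proposition 3.3. It follows that $Q_t(x,a)-m_t\to v^*(x)$ with $m_t=U_t(x_0)-v^*(x_0)$, and that the weighted frequencies in window $k$ tend to $d^*$. Since $t_{k+1}/t_k\to1$, the ratio of any two step sizes in a window tends to one. The unweighted window frequencies therefore tend to $d^*$, and so does $n_T/T$. ∎

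### Proof of Corollary 4.2

Take $c\equiv1$ in Theorem 4.1 and Proposition 3.1. Then $\langle\mu,c\rangle=1$ on $\mathcal M$ and $\tau=1/N$. ∎

### Proof of Theorem 4.3

By the implicit function theorem applied to $\nabla B=0$, the map $\ell\mapsto\tau_\ell$ is smooth on $(-\infty,g)$. Since $0<\tau_\ell\le g-\ell$, Equation (5) has a unique solution, which stays below $g$.

*The limit $\alpha\to0$.* Fix $\gamma$ and use the clock $\sigma=\alpha t$. The table is bounded, so the interpolations of $Q$ and $G=\alpha n$ are uniformly Lipschitz. By Doob's inequality, the weighted martingale sums vanish in probability, uniformly on bounded clock intervals.

Passing to subsequences as in Step 5, the distance from $(Q,G)$ to the set of solutions of the following system tends to zero in probability:
$$\partial_\sigma G=d\in\mathcal M,\qquad\partial_\sigma Q(e)=d(e)S(e),\qquad S=c+\gamma PV-Q.$$
Here $Q$ and $G$ start at zero, and $d(x,a)=0$ almost everywhere on $\{Q(x,a)>V(x)\}$.

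Consider any solution. Initially $S=c>0$. While $S>0$, both $Q$ and $V$ are non-decreasing, so $\partial_\sigma S\ge-S$. Thus $S>0$ at all times.

All actions also remain tied. Otherwise some $Q(x,a)$ would exceed $V(x)$ after staying constant since the last time they were equal, which is impossible because $V(x)$ is non-decreasing. Therefore
$$\partial_\sigma V(x)=d(x,a)S(x,a),\qquad S=s_V-(1-\gamma)PV>0.\tag{10}$$
Since $V\ge0$, we have $s_V\ge0$, and Lemma A.1 gives $\mathrm{sp}(V)\le D\max c$. In particular, $S$ is bounded uniformly in $\gamma$.

*The limit $\gamma\to1$.* Take any sequence of solutions with $\gamma\to1$, on a slightly longer interval of $\theta=(1-\gamma)\sigma$ than required. As functions of $\theta$, both $(1-\gamma)V$ and $(1-\gamma)G$ are uniformly Lipschitz. Pass to a subsequence on which they converge uniformly. By the span bound, the first limit is a scalar function $\hat\ell(\theta)$. Call the second limit $\hat G(\theta)$.

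Fix an interior point $\theta>0$ with $\hat\ell(\theta)<g$. Centre the original clock at $\theta/(1-\gamma)$, and subtract from $V$ its value at one state at that time. On bounded clock intervals, $(1-\gamma)PV\to\hat\ell(\theta)$. By (10), every local limit is a tied trajectory for the cost $c-\hat\ell(\theta)$. By Proposition 3.3, the increments of $V$ and $G$ over the next unit of clock time tend to $\tau_{\hat\ell(\theta)}$ and $d^*_{\hat\ell(\theta)}$.

Integrating these unit increments with respect to $\theta$ recovers the increments of $(1-\gamma)V$ and $(1-\gamma)G$, up to $O(1-\gamma)$. Dominated convergence gives $\hat\ell'=\tau_{\hat\ell}$ and $\hat G'=d^*_{\hat\ell}$ for as long as $\hat\ell<g$. Hence $\hat\ell$ is the solution of (5), which never reaches $g$. All subsequential limits agree, and the theorem follows. ∎

### Proof of Theorem 4.4

Apply Lemma A.3 with $t_0=0$, $\nu=\varepsilon/8$ and $\lambda=\varepsilon/(16D)$. The condition on $\alpha$ gives $\Pr(\mathcal E)\ge1-\delta$. We also have $\alpha\le\varepsilon/8$ and $1/\Gamma\ge1-3\varepsilon/8$. Work on $\mathcal E$.

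*Every record value is large.* Equation (7) holds for constant step sizes too. Summing it, and using $Y_0=0\le Y_T$, gives
$$\sum_eQ_T(e)\ge\alpha(1-\alpha)T.$$
By greediness, an entry updated at time $t$ becomes at most $\max_xU_t(x)+\alpha$. Since $\mathrm{sp}(U_T)\le4D$, for every $x$,
$$U_T(x)\ge\alpha(1-\alpha)T/N-\alpha-4D.\tag{11}$$

*A large record value requires many visits to every action.* Fix $e=(x,a)$ and put $y_t=\alpha n_t(e)\Gamma/\bar\mu(e)$. We show by induction that $Q_t(e)\le y_t+\nu$, which is clear for $t=0$.

Suppose it holds before time $t$. For $i<t$ we then have $U_i(x)\le\max_{j\le i}Q_j(e)\le y_i+\nu$. Lemma A.3 gives $\mathcal TU_i(e)\le y_i+\Gamma/\bar\mu(e)$. By (6), the sequence $z_i=Q_i(e)-y_i$ satisfies
$$z_{i+1}\le(1-w_i(e))z_i+w_i(e)\xi_i,\qquad z_0=0.$$
Lemma A.2 gives $z_t\le\nu$, completing the induction.

It follows that $U_T(x)\le y_T+\nu$. Combining this with (11) and $6D/\alpha\le\varepsilon T/(2N)$,
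$$n_T(e)\ge\frac{\bar\mu(e)}{\Gamma}\Big(\frac{(1-\alpha)T}{N}-\frac{6D}{\alpha}\Big)\ge\frac{\bar\mu(e)T}{N}\Big(1-\frac{3\varepsilon}8\Big)\Big(1-\frac{5\varepsilon}8\Big)\ge(1-\varepsilon)\frac{\bar\mu(e)T}{N}.\qquad∎$$

### Proof of Corollary 4.5

Take $\varepsilon=1/2$ and $\alpha=1/(512D\log(NT/\delta))$. Since $\bar\mu\ge1/(D+1)$, Theorem 4.4 gives the conclusion whenever
$$T\ge\max\{24ND/\alpha,\ 2nN(D+1)\}.$$
This holds for some $T$ of the stated order. ∎
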